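# Linear Anisotropic Diffusion in Finite-Precision U-Nets: From Stencil Circuits to the Worst-Case Depth Exponent 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit scheme for anisotropic diffusion is a ResNet whose depth is proportional to the diffusion time $T$. Super time stepping lowers this to order $\sqrt T$, and multigrid suggests that a U-net might reach logarithmic depth. We show that the true worst-case exponent is $1/4$. We consider the $\delta$-stencil on an $n\times n$ image. The tensor field is part of the input, is constant in time, may vary on the pixel scale, and has eigenvalues in $[1/K,1]$. The U-net may use arbitrary nonlinear local operations, but its feature vectors have $B$ bits on the finest grid and double in length with each coarsening. For $T\le n^2$ and $K$ at least a constant multiple of $T$, every such network needs depth $\Omega(T^{1/4}/(\sqrt B\log T))$ to reach a small constant accuracy. This bound is unconditional. Conversely, depth $O((1+\min\{T,K\}^{1/4}/\sqrt B)\log^6(nT))$ suffices for any fixed accuracy. The obstruction comes from negative stencil weights: without them, polylogarithmic depth is enough.

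## 1 Introduction

Schrader, Weickert and Krause [19] discretise anisotropic diffusion with a family of $3\times3$ stencils, the $\delta$-stencils. By admitting negative weights, this family achieves Euclidean stability for all anisotropies. Each explicit time step becomes a ResNet block, so diffusion time $T$ takes order $T$ blocks. For a fixed tensor field, super time stepping [23] and extrapolation [11] need only order $\sqrt T$ blocks, which is the distance over which diffusion spreads. Any further gain must come from coarser grids. The conclusions of [19] therefore point to pooling and U-nets as a source of multigrid-like acceleration. The goal of our paper is to determine how much acceleration they can give.

**Our Contributions.** We study linear diffusion with a given tensor field whose eigenvalues lie in $[1/K,1]$. Our networks have arbitrary weights and activation functions, finite word length, and the usual doubling of channels per level. The width $B$ is the number of bits per pixel in a finest-level feature map.

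Our main result is a lower bound. For $T\le n^2$ and sufficiently large $K/T$, a small constant accuracy requires depth at least of order $T^{1/4}/(\sqrt B\log T)$. It holds for all stencil parameters $\alpha\in[0,\frac12]$, $|\gamma|\le1$ of [19] and uses no complexity assumption. It also holds for the mean squared error over an explicit input distribution, so no training procedure can circumvent it. In particular, V-cycles that fit this model cannot converge uniformly for all tensor fields.

Second, we construct networks that attain this bound up to logarithmic factors, when local arithmetic is not counted. Thus, U-nets gain exactly one further square root over super time stepping.

Third, we show that polylogarithmic depth suffices in the same model if the stencil weights are nonnegative. Polynomial depth is therefore a cost of the negative weights.

**Related Work.** The stencil family goes back to Weickert et al. [24], and Alt et al. [1] relate U-nets [17] to multigrid. Recent algebraic multigrid experiments show convergence that is insensitive to the anisotropy for a fixed rotated direction [20]. Our lower bound concerns fields that vary on the pixel scale.

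Kyng and Zhang [13] encode general linear equations in slight generalisations of graph Laplacians, and Augenstein [2] does so for Maxwell's equations. Such reductions give conditional hardness. We adopt the idea of encoding, but need a version with sharp conditioning. Unconditional bounds for linear systems are known for matrix–vector queries [7] and for distributed general matrices [9, 22]. They do not cover networks that read and process the entries of a stencil.

Counting bits across cuts is due to Thompson [21]. Our communication problem is a continuous relative of pointer chasing [16], and its analysis borrows the idea of revealing everything that has become too predictable [10]. The new difficulty is that a small fraction of a vector can run ahead in every round. We control the sum of these gains with a potential function.

The upper bounds build on nested dissection [8], hierarchical matrices [5], and sparsified elimination [12]. In 2-D, the rank estimate of [5] is proportional to the contrast; see [4] for estimates in a coefficient-dependent norm. We prove a spectral norm estimate with the square root of the contrast.

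**Organisation of the Paper.** Section 2 describes the stencil and the network model. Section 3 establishes a round bound for chains of rotations. Section 4 translates such chains into diffusion tensors and proves the depth bound. Section 5 constructs matching networks, and Section 6 concludes the paper.

## 2 Computing the $\delta$-Stencil Evolution with U-Nets

**The $\delta$-Stencil.** We use $n\times n$ pixels with grid size 1, where $n\ge2$ is a power of two. A *cell* $\omega$ has four neighbouring pixels as corners, with values $u_{00},u_{10},u_{01},u_{11}$. It carries a symmetric positive semidefinite tensor $D\in\mathbb R^{2\times2}$. Put

$$p=\tfrac12(u_{10}-u_{00}+u_{11}-u_{01}),\quad q=\tfrac12(u_{01}-u_{00}+u_{11}-u_{10}),\quad r=\tfrac12(u_{11}-u_{01}-u_{10}+u_{00}).$$

The two diagonal differences are $a_+=u_{11}-u_{00}=p+q$ and $a_-=u_{01}-u_{10}=q-p$. We fix $\alpha\in[0,\frac12]$ and $|\gamma|\le1$, and define the symmetric matrix $A=A_D$ by

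$$-u^\top Au=\sum_\omega E_\omega(u),\qquad E_\omega(u)=(p,q)\,D\,(p,q)^\top+(1-2\alpha)\big(\operatorname{tr}D-2\gamma|D_{12}|\big)\,r^2. \tag{1}$$

Expanding the squares gives the stencil of [19] with $\delta=\alpha\operatorname{tr}D+\gamma(1-2\alpha)|D_{12}|$. We sum over the cells inside the image, which imposes no-flux boundary conditions. For $\alpha=\frac13$ and $\gamma=0$, the matrix $-A$ is the bilinear finite element stiffness matrix.

If all eigenvalues of $D$ lie in $[\mu,1]$, the factor in front of $r^2$ lies in $[0,2]$. Hence

$$\tfrac\mu2\,(a_+^2+a_-^2)\le E_\omega(u)\le2\sum_{x\in\omega}u_x^2,\qquad 0\le-A\le8I. \tag{2}$$

Moreover, $A_{D+\mu I}=A_D+\mu A_I$.

**U-Nets.** Level $\ell=0,\dots,\log_2n$ has one node for every dyadic square of $2^\ell\times2^\ell$ pixels. A pixel node initially knows its grey value and the tensors of its adjacent cells. The other nodes have no input.

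**Definition 1 (U-Net).** A U-net of width $B\in\mathbb N$ and depth $R\ge1$ is a sequence of $R$ layers. Each layer acts on one level $\ell$. Every node of this level emits $2^\ell B$ bits, which are received by its eight neighbours, its parent, and its four children. These bits are an arbitrary Borel function of the node's input and of everything it has received before. In the end, each pixel node outputs a real number, again as such a function.

This covers $3\times3$ convolutions, pooling, upsampling, skip connections, all activation functions, and space-variant or data-dependent weights. For the architecture of [17], $B$ is the word length times the number of channels on the finest level.

**The Task.** Let $T\ge2$ and $K\ge1$. The input consists of an image $f\in[0,1]^{n\times n}$ and a tensor field with eigenvalues in $[1/K,1]$. The target is the diffused image or the result of one implicit step:

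$$u=e^{TA}f\qquad\text{or}\qquad u=(I-TA)^{-1}f. \tag{3}$$

All results hold for both targets. The first differs from $T/\tau$ explicit steps of size $\tau\le\frac18$ by at most $(\tau/T)\|f\|$. A network has *accuracy* $\varepsilon$ if its output satisfies $\|\hat u-u\|\le\varepsilon n$ for all inputs, so $\varepsilon$ bounds the root mean square error. The network may depend on $n,T,K$ and $\varepsilon$.

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Unless stated otherwise, positive constants $c,C$ depend only on $\alpha$.

## 3 Communication Theory for Rotation Chains

Consider $k+1$ groups of $L$ players each. Player $j$ holds a matrix $Q_j\in SO(d)$. These matrices are independent and Haar distributed. For a fixed unit vector $v_0$, let

$$W_g=Q_{gL}\cdots Q_{(g-1)L+1},\qquad v_g=W_gv_{g-1}\qquad(g=1,\dots,k).$$

In each round, all players simultaneously write $b$ bits on a public board. A message is a Borel function of the player's matrix and the earlier rounds. We show that order $k$ rounds are needed to follow the chain, even if every player can send order $d^2/L$ bits in total.

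We first need an entropy estimate. The subscript $+$ denotes the positive part of a symmetric matrix.

**Lemma 1 (Entropy and Second Moments).** *Let $y$ be a random unit vector in a subspace of $\mathbb R^d$ of dimension $d'\ge d/2$. If its relative entropy with respect to the uniform distribution is at most $d/16$, then $\operatorname{tr}\big(\mathbb E\,yy^\top-\frac3dI\big)_+\le\frac12$.*

*Proof.* Let $P$ project onto the eigenvectors of $\mathbb E\,yy^\top$ with eigenvalues above $3/d$, and let $j$ be its rank. A standard Gaussian vector $z$ in the subspace has a uniform direction $y_0$ that is independent of $|z|$. Jensen's inequality gives

$$\mathbb E\,e^{d'|Py_0|^2/4}\le\mathbb E\,e^{|Pz|^2/4}=2^{j/2}.$$

The variational inequality for relative entropy now yields $\frac{d'}4\mathbb E|Py|^2\le\frac d{16}+\frac j2\ln2$. Thus $\mathbb E|Py|^2\le\frac12+3j/d$. ∎

**Theorem 1 (Round Bound for Rotation Chains).** *Let $k=4R$, $L=\lceil\log_2R\rceil+8$, $b\ge d$, and $d^2\ge10^4LRb$. After $R$ rounds, let $\hat v_g$ be any Borel function of the board and of the matrices of group $g+1$. Then*

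$$\sum_{g=1}^k\mathbb E\,|\hat v_g-v_g|^2\ge\frac k2.$$

*Proof.* **Step 1: Extra announcements.** We add entries to the board, which the players ignore. Let $\mathcal F_t$ be the enlarged board after round $t$. Suppressing $t$, we write

$$M_g=\mathbb E[W_g\mid\mathcal F_t],\qquad x_0=v_0,\qquad x_g=M_gx_{g-1}.$$

Fix a group $g\le k$ and call its matrices $Q_1,\dots,Q_L$. A *thread* is a sequence of unit vectors $y_0,\dots,y_L$ with $y_j=Q_jy_{j-1}$. Given one publicly known entry, we *reveal* its thread by announcing the other entries one at a time, forwards and backwards. Let $V_j$ be the orthogonal complement of the $j$-th entries of all revealed threads, and let $P_j$ project onto it. Then $Q_jV_{j-1}=V_j$, and $Q_j$ is known on $V_{j-1}^\perp$.

After the messages of round $t+1$, we treat the group as follows:

- (a) If $P_0x_{g-1}\ne0$, reveal the thread that starts in this direction. Here $x_{g-1}$ is the vector from time $t$.
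- (b) While $\dim V_0\ge d/2$ and some unit vector $y\in V_{j-1}$, for some $j$, satisfies $\operatorname{tr}\big(\mathbb E[Q_jyy^\top Q_j^\top]-\frac3dI\big)_+>\frac12$, reveal its thread. The expectation is conditional on all announcements so far.
- (c) If $\dim V_0<d/2$, announce all matrices of the group and set all $V_j=\{0\}$.

The condition in (b) is open in $y$, so $y$ can be chosen measurably from a countable dense set.

Each entry of the board is a function of one matrix and of earlier entries. Hence the matrices remain conditionally independent, and $x_g=\mathbb E[v_g\mid\mathcal F_t]$. Moreover, everything written about group $g$ in round $t+1$ is a function of $\mathcal F_t$ and the matrices of that group.

Call the *deficit* of $Q_j$ the relative entropy of its conditional law with respect to the uniform law on all rotations that agree with the revealed vectors. It starts at 0 and is nonnegative. A message raises its expectation by at most $b\ln2$. By the chain rule, announcing $Q_jy$ lowers its expectation by the relative entropy of $Q_jy$ on the unit sphere of $V_j$. The analogous statement holds for $Q_j^\top y$.

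By Lemma 1, each thread in (b) lowers the expected total deficit of the group by at least $d/16$. The expected number of these threads is therefore at most $12LRb/d$. Rule (a) adds at most $R$ threads, and (c) at most doubles the codimension of $V_0$. Thus

$$\mathbb E\operatorname{codim}V_0\le2R+24LRb/d. \tag{4}$$

**Step 2: One group spreads every unknown direction.** In this step we condition on $\mathcal F_t$ and drop the index $g$. No unit vector satisfies the inequality in (b). This also holds for $t=0$. By spectral decomposition, every positive semidefinite $N$ supported on $V_{j-1}$ satisfies

$$\mathbb E[Q_jNQ_j^\top]\le\tfrac3d(\operatorname{tr}N)\,P_j+\tilde N,$$

where $\tilde N\ge0$ is supported on $V_j$ and $\operatorname{tr}\tilde N\le\frac12\operatorname{tr}N$. We iterate this, using independence and $Q_jP_{j-1}Q_j^\top=P_j$. For unit vectors $y\in V_0$ we obtain

$$\mathbb E[Wyy^\top W^\top]\le\tfrac6dP_L+N_y,\qquad N_y\ge0,\quad\operatorname{tr}N_y\le2^{-L}. \tag{5}$$

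In particular, $|My|^2\le6/d+2^{-L}\le\frac12$, since $d\ge10^4$. The matrix $M$ agrees with $W$ on $V_0^\perp$ and maps $V_0$ into $V_L$. Therefore $P_0\le2(I-M^\top M)$, $P_L\le2(I-MM^\top)$, and

$$\|M\|_F^2\le\operatorname{codim}V_0+6+2^{-L}d. \tag{6}$$

Let $x\in\mathbb R^d$ and $S\ge0$ be fixed. The vector $\xi=(W-M)x$ is the centred version of $WP_0x$. Thus (5) gives

$$\mathbb E[\xi^\top S\xi]\le\big(|x|^2-|Mx|^2\big)\Big(\tfrac{24}d\operatorname{tr}\big(S(I-MM^\top)\big)+2^{1-L}\|S\|\Big). \tag{7}$$

**Step 3: Progress in one round.** Define

$$S_k=0,\qquad S_{g-1}=M_g^\top(I+S_g)M_g,\qquad X=v_0^\top S_0v_0=\sum_{g=1}^k|x_g|^2.$$

Then $\|S_g\|\le k$. We also use

$$\pi_g=|x_{g-1}|^2-|x_g|^2,\qquad\lambda_g=\operatorname{tr}\big(S_g(I-M_gM_g^\top)\big),\qquad h_g=\operatorname{tr}S_g+\sum_{i\le g}\|M_i\|_F^2.$$

These satisfy $\pi_g\ge0$, $\sum_g\pi_g\le1$, and $h_g-h_{g-1}=\lambda_g\ge0$. One may view $\pi_g$ as the part of the signal that waits at group $g$, and $\lambda_g$ as the total length of the known shortcuts that start directly after it.

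A prime denotes the value at time $t+1$, and a bar the conditional expectation given $\mathcal F_t$. Given $\mathcal F_t$, the pairs $(W_g,M_g')$ are independent, and $\bar M_g'=M_g$. Hence $\bar S_{g-1}'\ge M_g^\top(I+\bar S_g')M_g$, and backward induction shows $\bar S_g'\ge S_g$. Since $\|M_i\|_F^2$ is a submartingale as well,

$$\operatorname{tr}\big(\bar S_g'(I-M_gM_g^\top)\big)\le\lambda_g+\operatorname{tr}(\bar S_g'-S_g)\le\lambda_g+\bar h_g'-h_g. \tag{8}$$

By (a), $M_g'x_{g-1}=W_gx_{g-1}=x_g+\xi_g$ with $\xi_g=(W_g-M_g)x_{g-1}$. Replacing $M_k,M_{k-1},\dots,M_1$ by their new values one at a time yields

$$X'-X=\sum_{g=1}^k\Big((x_g+\xi_g)^\top(I+S_g')(x_g+\xi_g)-x_g^\top(I+S_g')x_g\Big).$$

Given $\mathcal F_t$, the vector $\xi_g$ is centred, independent of $S_g'$, and has mean square $\pi_g$. With $Z=\sum_g\pi_g\lambda_g$, the estimates (7) and (8) imply

$$\bar X'-X\le1+2^{1-L}k+\frac{24}d\Big(Z+\sum_g\pi_g(\bar h_g'-h_g)\Big). \tag{9}$$

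**Step 4: Each shortcut is charged once.** We introduce the potential

$$Y=h_0+\sum_{g=1}^k|x_{g-1}|^2\lambda_g=\sum_{g=1}^k\pi_gh_g+|x_k|^2h_k\le h_k.$$

The second form follows from summation by parts. Rule (a) ensures $(I-M_g'^\top M_g')x_{g-1}=0$. Hence $\pi_g'\le|x_{g-1}'-x_{g-1}|^2$. This martingale increment depends only on the groups before $g$, while $\lambda_g'$ depends only on the others. Therefore

$$\begin{aligned}\bar Y'&=\bar h_0'+\sum_g\Big(|x_{g-1}|^2+\mathbb E\big[|x_{g-1}'-x_{g-1}|^2\,\big|\,\mathcal F_t\big]\Big)\bar\lambda_g'\\&\ge\sum_g\pi_g\bar h_g'+|x_k|^2\bar h_k'+\bar Z'\;\ge\;Y+\sum_g\pi_g(\bar h_g'-h_g)+\bar Z'.\end{aligned}$$

Thus the bracket in (9) is at most $(\bar Y'-\bar Z')-(Y-Z)$, which telescopes in expectation. At time 0 we have $X=Y=Z=0$. At time $R$ we have $Y-Z\le h_k=\sum_g\|M_g\|_F^2$. With (4) and (6), we obtain at time $R$

$$\begin{aligned}\mathbb EX&\le R+2^{1-L}kR+\frac{24k}d\Big(2R+\frac{24LRb}d+6+2^{-L}d\Big)\\&\le k\Big(\frac14+\frac{26}{256}+\frac{768\,LRb}{d^2}\Big)\le\frac k2.\end{aligned}$$

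Given $\mathcal F_R$, the estimate $\hat v_g$ is independent of $v_g$. Hence $\mathbb E|\hat v_g-v_g|^2\ge1-\mathbb E|x_g|^2$. Summation over $g$ proves the claim. ∎

## 4 Translating Rotation Chains into Diffusion Tensors

We now build tensor fields whose steady states perform rotations. The *energy* of a set of cells is the sum of its $E_\omega$. In this construction, all eigenvalues lie in $[0,\frac12]$, and unspecified cells have $D=0$.

**Wires.** For $\alpha<\frac12$, a wire is a chain of cells with $D=\frac12I$ in which consecutive cells share at least one corner. It occupies all corners of these cells.

For $\alpha=\frac12$, a wire is a path of cell diagonals through pixels with even coordinate sum. It occupies only these pixels. Its cells have $D=\frac12ee^\top$, where $e$ is the unit vector along the diagonal.

In both cases wires may branch, and a horizontal wire fits into one row of cells. The energy of a wire vanishes exactly if $u$ is constant on it. For wires of bounded size, it controls all squared differences along the wire.

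**Gates.** For $|\theta|\le\frac12$, a gate couples three wires with values $x,y,z$ by the relation

$$z-x=\theta\,(y-x). \tag{10}$$

We require that its energy is at least $c\,(z-x-\theta(y-x))^2$. If (10) holds, the energy should vanish for suitable values of the remaining gate pixels.

For $\alpha<\frac12$, take one cell with $u_{00}=x$, $u_{10}=y$, $u_{01}=z$, and $D=\frac14(\theta,-1)^\top(\theta,-1)$. By (1), its energy is at least $\frac14(q-\theta p)^2+\frac1{16}(1-2\alpha)r^2$. The residual of (10) equals $(q-\theta p)-(1-\theta)r$. If it vanishes, the choice $u_{11}=y+z-x$ gives energy zero.

For $\alpha=\frac12$, take the four cells around an even pixel $(0,0)$, with $x=u(-1,1)$, $y=u(-1,-1)$, and $z=u(1,1)$. The upper left and lower right cells have $D=\frac12I$. They enforce

$$u(-1,1)=u(0,0)=u(1,-1),\qquad u(-1,0)=u(0,1),\qquad u(0,-1)=u(1,0).$$

The lower left and upper right cells get the rank-one tensors with energies $\frac18(a_++a_-)^2$ and $\frac18(a_+-\theta a_-)^2$. They enforce

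$$u(-1,0)-u(0,-1)=y-x,\qquad z-x=\theta\big(u(0,1)-u(1,0)\big).$$

The residual of (10) is a bounded linear combination of the residuals of these equations. If (10) holds, all of them can be satisfied with $u(0,-1)=0$.

In both cases, the three wires leave the gate diagonally outwards.

**Tiles.** A tile is the pixel rectangle $[0,s]\times[0,2s]$. Its *terminals* lie on the left and right edges at heights $\frac s4,\frac{3s}4,\frac{5s}4,\frac{7s}4$. Their values form vectors $\xi_{\rm in},\xi_{\rm out}\in\mathbb R^4$.

**Lemma 2 (Linear Maps as Tiles).** *There is a power of two $s\ge8$ with the following property. For every $O\in[-1,1]^{4\times4}$ with row sums 1, there are tensors on the tile, depending continuously on $O$, whose energy $E$ satisfies:*

1. *$|\xi_{\rm out}-O\xi_{\rm in}|^2\le C\,E(u)$ for all $u$.*
2. *Every $\xi_{\rm in}$ extends to an image with $E(u)=0$ and $\max|u|\le C|\xi_{\rm in}|$.*

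*Near its boundary, the tile contains only horizontal wires that end in the terminals.*

*Proof.* A gate with $\theta=\frac12$ computes midpoints. Solved for $y$, it computes reflections $y=2z-x$. A midpoint followed by a reflection gives $x+y-z$. With inputs $\xi_1,\dots,\xi_4$, the $i$-th output should be

$$\xi_1+\sum_{j\ge2}O_{ij}(\xi_j-\xi_1).$$

A gate with $\theta=O_{ij}/2$ and a reflection produce $\xi_1+O_{ij}(\xi_j-\xi_1)$. The operation $x+y-\xi_1$ combines these terms. This gives one fixed acyclic circuit in which only the parameters $\theta$ depend on $O$.

We draw the circuit from left to right. Each crossing of two values $x,y$ is replaced by the planar circuit that computes $z=(x+y)/2$ and then $2z-x$ and $2z-y$. This is the affine version of the usual crossover [15]. The resulting fixed plane graph can be drawn on a sufficiently fine grid such that distinct wires and gates touch only where intended. Mirroring a gate gives either cyclic order of its connections.

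The output error is a bounded linear combination of wire differences and gate residuals, which proves the first claim. Evaluating the circuit and setting unused pixels to zero proves the second. ∎

**Stages.** Gates preserve constants, so we represent a signal as the difference of two wires. For $G\in SO(2)$, the matrix

$$O=G\otimes\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+I\otimes\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix}$$

is orthogonal, has row sums 1, and applies $G$ to $(\xi_1-\xi_2,\,\xi_3-\xi_4)$. A *stage* is a column of width $s$ that is crossed by $2d$ wires. It consists of such tiles and of horizontal wires, and it can rotate any disjoint pairs of adjacent signals. A stage without tiles is *idle*.

Every $Q\in SO(d)$ is realised by $2d-3$ stages that depend measurably on $Q$. This is the parallel Givens factorisation [18]: eliminate entry $(i,j)$, $i>j$, in step $d-i+2j-1$ by rotating rows $i-1$ and $i$, and make the remaining entry nonnegative.

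**Theorem 2 (Lower Bound on the Depth).** *There are $c>0$ and $\varepsilon_0\in(0,1)$, depending only on $\alpha$, such that the following holds for $2\le T\le n^2$ and $K\ge T/\varepsilon_0$. Every U-net of width $B$ and accuracy $\varepsilon_0$ has depth*

$$R\ge\frac{c\,T^{1/4}}{\sqrt B\,\log T}. \tag{11}$$

*More precisely, if $R$ violates (11), there are a binary image $f$ and a random admissible tensor field such that $\mathbb E\|\hat u-u\|^2>\varepsilon_0^2n^2$ for all U-nets of width $B$ and depth $R$.*

*Proof.* **Step 1: The input.** Let $R$ violate (11). Choose $k$ and $L$ as in Theorem 1. Let $d$ be the least power of two with $d\ge8\cdot10^4sLRB$, and put $\sigma=2sd$ and $b=4B\sigma$. Then the assumptions of Theorem 1 hold.

A *strip* consists of $\nu_0=C_1\nu_1$ idle stages, followed by an active part of $\nu_1=2dL(k+1)$ stages. The integer $C_1$ is fixed below. The active part runs through $L(k+1)$ dyadic squares of side $\sigma$, one for each player. In square $j$, the stages $2,\dots,2d-2$ realise a Haar random $Q_j$, and the other three are idle. Thus only pixels of this square receive input that depends on $Q_j$.

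Let $\nu=\nu_0+\nu_1$. We have $\nu\le C\,C_1R^2L^2B$ and $L\le C\log T$. For any prescribed $c_1>0$, a sufficiently small $c$ in (11) therefore ensures

$$\nu^2\le c_1T\qquad\text{and}\qquad2s\nu\le n. \tag{12}$$

We fill the image with aligned boxes of $\sigma\times2s\nu$ pixels and put an independent strip into each. There are at least $n^2/(8s^2d\nu)$ boxes. Call the resulting field $D^\circ$. The actual input is $D=D^\circ+I/K$, whose eigenvalues lie in $[1/K,1]$. The image $f$ is 1 on the odd-numbered wires of the first $\nu_0$ stages of each strip, and 0 elsewhere.

Let $u^\circ$ be the target (3) for $D^\circ$. Duhamel's formula or the resolvent identity, together with (2), gives

$$\|u-u^\circ\|\le\frac{8T}K\,\|f\|\le8\varepsilon_0n. \tag{13}$$

**Step 2: Diffusion computes the chain.** For $D^\circ$ the boxes decouple, and we consider one of them. For an image $w$, let $\xi_i(w)\in\mathbb R^{2d}$ collect the terminal values after stage $i$. Let $\zeta_i(w)\in\mathbb R^d$ be the differences within the $d$ wire pairs, divided by $\sqrt d$.

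By Lemma 2, there is an image $w$ of energy zero that agrees with $f$ on the first $\nu_0$ stages. Its signal starts as $v_0=(1,\dots,1)^\top/\sqrt d$ and equals $v_g$ after group $g$. All stage matrices are orthogonal, so $|\xi_i(w)|^2=d$ for every $i$. Consequently, on the box,

$$\|f\|^2\le Cd\nu,\qquad\|f-w\|^2\le Cd\nu_1,$$

with $C$ independent of $C_1$. Both filters in (3) are contractions that fix $w$. Hence $\|u^\circ-w\|^2\le Cd\nu_1$, and some $i_0\le\nu_0$ satisfies $|\xi_{i_0}(u^\circ-w)|^2\le Cd/C_1$.

By the spectral theorem, the energy of $u^\circ$ is at most $\|f\|^2/T$. Orthogonal stages do not amplify errors, and by Lemma 2 each stage adds at most $C$ times the square root of its energy. The Cauchy–Schwarz inequality yields

$$|\zeta_i(u^\circ-w)|^2\le C\Big(\frac1{C_1}+\frac{\nu^2}T\Big)\le\frac1{16}\qquad(\nu_0\le i\le\nu). \tag{14}$$

Here we have fixed $C_1$ large and $c_1$ in (12) small.

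**Step 3: Reading the output.** Assume that some network achieves $\mathbb E\|\hat u-u\|^2\le\varepsilon_0^2n^2$. By (13), there is a box on which

$$\mathbb E\|\hat u-u^\circ\|^2\le C\varepsilon_0^2d\nu.$$

We fix the matrices in all other boxes such that this remains true.

For $0\le o<2dL$, put $i(g)=\nu_0+2dLg+o$. Averaging over $o$ gives an offset with

$$\sum_{g=1}^k\mathbb E\,|\zeta_{i(g)}(\hat u-u^\circ)|^2\le\frac{C\varepsilon_0^2\nu}{dL}\le\frac k{16}, \tag{15}$$

provided that $\varepsilon_0$ is small in terms of $C_1$ and $\alpha$. The terminals after stage $i(g)$ lie in a square of group $g+1$. Moreover, $\zeta_{i(g)}(w)=U_gv_g$ with an orthogonal matrix $U_g$ that depends only on this group. By (14) and (15), the estimates $\hat v_g=U_g^\top\zeta_{i(g)}(\hat u)$ satisfy

$$\sum_{g=1}^k\mathbb E|\hat v_g-v_g|^2\le\frac k4. \tag{16}$$

**Step 4: The network is a protocol.** Player $j$ simulates all nodes whose squares lie in square $j$. In a layer on a level with $2^\ell\le\sigma$, the player writes down the emissions of those nodes that touch the boundary of this square. These are at most $(4\sigma/2^\ell)\cdot2^\ell B=b$ bits, and no other emission leaves the square. On coarser levels the player writes zeros.

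All remaining nodes have fixed inputs or none, so everybody can simulate them from the board. Thus $R$ layers become $R$ rounds, and $\hat v_g$ is a function of the board and the matrices of group $g+1$. Now (16) contradicts Theorem 1. ∎

Step 4 only limits what leaves a square of side $\sigma$. The bound therefore survives if the exported features are processed by arbitrary global operations, such as exact coarse grid solves. Choosing $T=\varepsilon_0K$ gives the following consequence.

**Corollary 1 (No Uniformly Convergent V-Cycle).** *Let $2\le\varepsilon_0K\le n^2$ and $T=\varepsilon_0K$. Consider a solver for $(I-TA)u=f$ whose setup and whose cycles each fit into $O(\log n)$ layers of width $O(\log n)$. Counting the setup as one cycle, it needs $\Omega(K^{1/4}/\log^{5/2}n)$ cycles to reach accuracy $\varepsilon_0$ for all admissible inputs.*

With words of $O(\log n)$ bits, this includes V-cycles on dyadic grids with bounded stencils and a fixed number of Jacobi or multicolour smoothing steps. They may use Galerkin coarse operators, locally computed or learned transfer operators, and conjugate gradient acceleration.

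## 5 Attaining the Depth Bound

Let $\Lambda=\log_2(nT)$, $J=\min\{T,K\}$, and $H=T^{-1}I-A$. For $m\ge1$, we precondition $H$ by

$$H_m=H-m^{-2}A_I,$$

which belongs to the tensors $D+m^{-2}I$. Its spectrum lies in $[1/T,17]$. Since $-A_I\le8I\le8TH$ and $-A_I\le-KA\le KH$, we have

$$H\le H_m\le(1+8J/m^2)\,H. \tag{17}$$

A large $m$ saves iterations. The next lemma shows that a small $m$ makes the elimination of $H_m$ cheap to communicate. Its determinant argument is modelled on dimension counts for harmonic functions [6, 14].

**Lemma 3 (Rank Estimate).** *Let $G$ be the inverse of the principal submatrix of $H_m$ on a pixel set $\Omega$. Let $X\subset\Omega$ be a square of side $\rho$, and let $Y\subset\Omega$ have distance more than $\rho$ from $X$ in the maximum norm. For $0<\eta\le\frac12$, the block $G_{XY}$ has at most $Cm\ln(T/\eta)$ singular values above $\eta$.*

*Proof.* Put $\vartheta=\ln(T/\eta)$. For $g$ supported on $Y$, extend $u=Gg$ by zero. Its values on $X$ are determined by the at most $4\rho+4$ surrounding pixels. Thus we may assume that $\rho$ exceeds a large multiple of $m\vartheta$.

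Let $X_t$ consist of the image pixels within distance $t$ of $X$, and define increasing quadratic forms

$$F_t(g)=\sum_{\omega\subset X_t}E_\omega(u)+T^{-1}\sum_{x\in X_t}u_x^2\qquad(0\le t\le\rho),$$

where $E_\omega$ refers to $D+m^{-2}I$. Suppose that $2j$ singular values exceed $\eta$. On the span of their right singular vectors,

$$T^{-1}\eta^2|g|^2\le F_0(g)\le F_\rho(g)\le g^\top Gg\le T|g|^2.$$

Hence some $t<\rho$ satisfies $\ln(\det F_{t+1}/\det F_t)\le4j\vartheta/\rho$ on this span. All generalised eigenvalues of $F_{t+1}$ with respect to $F_t$ are at least 1, so at least $j$ of them are at most $e^{4\vartheta/\rho}$. This gives a subspace of dimension $j$ on which

$$F_{t+1}-F_t\le\frac{8\vartheta}\rho\,F_t. \tag{18}$$

Let $\Gamma$ be the set of cells with some, but not all, corners in $X_t$. Its energy $E_\Gamma$ is at most $F_{t+1}-F_t$. For an integer $1\le l\le\rho$, cut $\Gamma$ into $O(\rho/l)$ straight pieces of at most $l$ cells. Require $u$ to vanish on the first cell of each piece. Summing the diagonal differences along the two zigzag paths of a piece and using (2) gives

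$$\sum_{\omega\in\Gamma}\sum_{x\in\omega}u_x^2\le Cl^2m^2E_\Gamma.$$

At each pixel of $X_t$, either $u$ or $H_mu$ vanishes. Hence $(1_{X_t}u)^\top H_mu=0$. With the bilinear form of $E_\omega$, the Cauchy–Schwarz inequality yields

$$F_t=-\sum_{\omega\in\Gamma}E_\omega(u,1_{X_t}u)\le C_2\,lm\,E_\Gamma\le C_2\,lm\,(F_{t+1}-F_t).$$

For $l=\lfloor\rho/(16C_2m\vartheta)\rfloor$, this and (18) force $g=0$. Thus $j$ is at most the number of imposed conditions, which is $O(\rho/l)=O(m\vartheta)$. ∎

**Theorem 3 (Upper Bound on the Depth).** *For all $T\ge2$, $K\ge1$, $B\ge1$, and $\varepsilon>0$, there is a U-net of width $B$, accuracy $\varepsilon$, and depth*

$$R\le C_\varepsilon\Big(1+\frac{\min\{T,K\}^{1/4}}{\sqrt B}\Big)\log^6(nT).$$

*Proof.* All transmitted numbers will have modulus $2^{O(\Lambda)}$. We round them to precision $\eta=2^{-C_3\Lambda^2}$, where $C_3$ is large in terms of $\varepsilon$.

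**Compression.** Let $\Omega$ be a dyadic square of side $\sigma$. Its *ring* consists of its outermost pixels. Let $G_\Omega$ be the ring-by-ring block of the inverse from Lemma 3.

Assign each pair of distinct, nonadjacent ring pixels to the largest scale $\rho$ at which their dyadic squares are distinct and nonadjacent. Each scale yields $O(\sigma/\rho)$ blocks with $O(\rho)$ rows and columns. By Lemma 3, each block has rank $O(m\Lambda^2)$ up to an error $\eta$. Only $O(\sigma)$ entries remain. Storing rounded singular value decompositions therefore describes $G_\Omega$ with $O(\sigma m\Lambda^5)$ bits, up to an error $2^{O(\Lambda)}\eta$.

**Setup.** We perform nested dissection from fine to coarse. Each node emits the description closest to its approximation of $G_\Omega$, together with the stencils of its ring pixels.

Consider the submatrix of $H_m$ on a parent square. Its Schur complement on the four rings of the children has the diagonal blocks $G_\Omega^{-1}$. Its other entries are stencil weights between these rings. The parent can thus assemble it, invert it, and restrict the inverse to its own ring.

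All exact Schur complements have their spectrum in $[1/T,17]$. Each level therefore amplifies errors by at most $2^{O(\Lambda)}$. There are at most $\Lambda$ levels, so all errors stay below $\sqrt\eta$ for large $C_3$. The setup takes $O(\Lambda+m\Lambda^6/B)$ layers.

**Iteration.** To apply $H_m^{-1}$, an upward pass transmits the right-hand sides after elimination of the interior pixels. A downward pass transmits the solution values on the rings. Each node emits $O(\sigma)$ numbers, so both passes take $O(\Lambda^3)$ layers. The same error bound applies. A multiplication by $H$ takes $O(\Lambda^2)$ layers.

By (17), the preconditioned Chebyshev iteration applies $(I-TA)^{-1}=T^{-1}H^{-1}$ up to any prescribed error $2^{-O(\Lambda)}$ in $O((1+\sqrt J/m)\Lambda)$ steps. Errors in its three-term recurrence are propagated by Chebyshev polynomials of the second kind. In the $H$-norm they grow at most linearly with the number of steps, so they are negligible for large $C_3$.

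Finally, $e^{TA}=\psi((I-TA)^{-1})$ for the function $\psi(y)=e^{1-1/y}$, which extends continuously to $[0,1]$. Approximating $\psi$ within $\varepsilon/2$ by a polynomial requires a number of solves that depends only on $\varepsilon$. The total depth is

$$O\big(m\Lambda^6/B+(1+\sqrt J/m)\,\Lambda^4\big).$$

The choice $m=\min\{\sqrt J,\,J^{1/4}\sqrt B\}$ proves the claim. ∎

Theorems 2 and 3 determine the worst-case depth in two important cases. We take a fixed width and a fixed accuracy $\varepsilon\le\varepsilon_0$, and ignore powers of $\log n$.

1. For **unrestricted eigenvalue ratio**, diffusion time $T\le n^2$ takes depth $T^{1/4}$. Diffusion across the entire image thus takes depth $\sqrt n$, compared with $n$ for super time stepping and $n^2$ for the explicit scheme.
2. For a **prescribed ratio** $K\le n^2$, the hardest time $T\le n^2$ takes depth $K^{1/4}$. The standard estimate for preconditioning with homogeneous diffusion gives $\sqrt K$ iterations.

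The fields in Theorem 2 combine anisotropy with large jumps. Jumps alone cannot cause the lower bound:

**Proposition 1 (Nonnegative Stencils).** *Restrict the task to fields for which all off-diagonal entries of $A$ are nonnegative. Then depth $C_\varepsilon\log^4(nT)$ suffices for all $K$ and $B$.*

*Proof.* Now $H$ is $T^{-1}I$ plus a graph Laplacian. We use that every weighted graph on $N$ vertices has a reweighted subgraph with $O(N/\eta^2)$ edges whose Laplacian form agrees with the original within factors $1\pm\eta$, for $0<\eta<1$ [3].

A pixel node starts with the form $T^{-1}u_x^2$. A parent adds the forms of its children and of the edges between them, and eliminates all pixels off its ring. The result $S_\Omega$ is a Laplacian plus a diagonal matrix that is at least $T^{-1}I$. Sparsification and rounding give a form $\tilde S_\Omega$ of the same type, within factors $1\pm1/(2\Lambda)$, that is described by $O(\sigma\Lambda^3)$ bits. The node emits it together with the stencils of its ring. This setup takes $O(\Lambda^4)$ layers.

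The procedure is an exact elimination for $\tilde H=H+\sum_\Omega(\tilde S_\Omega-S_\Omega)$. On each level, the sum of the forms $S_\Omega$ is at most the global form with all finer corrections included. Each level therefore changes this form by factors within $1\pm1/(2\Lambda)$, and $cH\le\tilde H\le CH$. The iteration from Theorem 3 with preconditioner $\tilde H$ needs $O(\Lambda)$ steps of $O(\Lambda^3)$ layers. ∎

## 6 Conclusions

We have determined, up to logarithms, how far finite-precision U-nets with channel doubling can accelerate linear $\delta$-stencil diffusion in the worst case. Negative weights allow the stencil to simulate long chains of arbitrary rotations with little loss. A network can neither follow such a chain in few layers nor export enough of it to a coarse grid. This forces depth $T^{1/4}/\sqrt B$ up to a logarithm, whatever its weights and activation functions are.

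The same balance appears in the matching construction. It spends part of its depth on transmitting a regularised operator to the coarse levels, and the rest on Chebyshev iterations. Without negative weights, the operator can be compressed so strongly that polylogarithmic depth suffices.

These results concern depth and communication. The upper bounds do not count arithmetic within a node, and we have not optimised constants or logarithms. The hard tensor fields vary on the pixel scale and contain cells where both eigenvalues are small. Which depth is needed for the smoothed, image-dependent tensors of edge-enhancing diffusion remains open.
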